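\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{conj}{Conjecture}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{insight}{Insight}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\tail}{\mathsf{tail}_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Computational Cost of Exploration in Sparse Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which arm sets allow dimension-free regret in polynomial time for $k$-sparse linear bandits, with or without the constraint that each arm is pulled at most once. Known efficient algorithms need a distribution over arms that is well conditioned on all of $\R^d$, although conditioning on $O(k)$-sparse vectors is statistically enough. Suppose that some unknown distribution over arms is well conditioned on $K$-sparse vectors. Our algorithm \texttt{CERT} attains the minimax rate $\widetilde O(k^{2/3}T^{2/3})$ in time $\exp(\widetilde O(k^2/K))$ times a polynomial, and in polynomial time once $K\gtrsim k^2$. We prove a matching lower bound by a reduction from negatively spiked sparse PCA. Under the conjectured hardness of that problem, every algorithm needs time $\exp(\widetilde\Omega(k^2/K))$ merely to avoid linear regret, for all $T\le d^{1-\epsilon}/k$. The resulting gap is exponential: for polylogarithmic $k$, an unrestricted learner needs $\mathrm{polylog}(d)$ rounds and a polynomial-time learner needs $d^{1-\epsilon}$, even though the arms contain a design with the restricted eigenvalue property.
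\end{abstract}

\section{Introduction}

A sparse linear bandit has $M$ arms with features in $\R^d$, and its mean rewards depend on only $k$ of the features. In the data-poor regime the horizon $T$ is far below $d$, so a useful regret bound must be essentially independent of $d$. Hao, Lattimore and Wang \cite{HLW} showed that regret of order $T^{2/3}$ is possible if the arms admit a well-conditioned exploration distribution, or \emph{design}. Jang, Zhang and Jun \cite{JZJ} sharpened the rate. Jain et al.\ \cite{Jain} introduced the \emph{blocking constraint}, under which no arm may be pulled twice, and studied how to select an exploration set under it.

These works require the covariance matrix of the design to be invertible. Their bounds are therefore vacuous when the arms lie in a proper subspace, as low-rank embeddings do. The requirement is much stronger than the statistics calls for. The analyses in \cite{HLW,Jain} use the minimum eigenvalue only to obtain a restricted eigenvalue (RE) condition \cite{BRT}, which can hold for a design of rank $O(k\log d)$. The appeal of the minimum eigenvalue is that it can be optimized. This raises the following question.
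\begin{quote}
\emph{If the arms contain a design that is good for sparse estimation, can an efficient learner achieve the regret that this design would give?}
\end{quote}
Hardness of finding or certifying such a design would not answer the question. A bandit algorithm sees rewards, adapts to them, and never has to output a design or a sparse estimate.

We measure a design by its smallest eigenvalue on $K$-sparse vectors. Under a standard type of average-case assumption, the answer changes at $K\approx k^2$.

\medskip\noindent\textbf{Overview of our Techniques and Contributions.}
Our algorithm optimizes a design jointly with a certificate of its quality. Our lower bound turns any low-regret learner into a procedure that locates a hidden sparse vector.
\begin{enumerate}
\item Suppose that some design has $K$-sparse eigenvalue $\varphi$, where $K\ge 257k^2/\varphi$. Then \texttt{CERT} runs in polynomial time and has regret $\widetilde O(\varphi^{-1/3}k^{2/3}T^{2/3})$ under the blocking constraint (Theorem~\ref{th:regret}). It is given neither the design nor $\varphi$.
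\item For every $\ell\le k$, the order $K\ge257k^2/(\ell\varphi)$ suffices if time $d^{O(\ell)}$ is allowed. At $\ell=k$ this is the usual RE-type requirement.
\item A learner with regret at most $T/5$ on all arm sets of $K$-sparse eigenvalue $\Omega(1/\log d)$ solves negatively spiked sparse PCA from $O(K\log d)$ samples (Theorem~\ref{th:reduction}). Under the conjectured hardness of that problem, the trade-off in item 2 is optimal up to polylogarithmic factors in the exponent (Corollary~\ref{co:main}).
\end{enumerate}
The reduction is unconditional and places no restriction on how the learner works. For comparison, the same hard problem is known to give a quadratic gap, $k$ versus $k^2$ samples, in sparse regression \cite{KKMR24,BDT}. In bandits it separates $\mathrm{polylog}(d)$ rounds from $d^{1-\epsilon}$.

\medskip\noindent\textbf{Algorithmic Novelty.}
The sparse eigenvalue is concave in the design, but evaluating it requires a search over supports. Instead we ask that each short signed sum of coordinates of the parameter have a low-variance estimator with small bias. For a fixed design, this is a verifiable condition of the kind studied by Juditsky and Nemirovski \cite{JNa,JNb}. The condition is jointly convex in the design and the estimators. It therefore selects a design without ever evaluating a sparse eigenvalue, and blocking adds only linear constraints.

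\medskip\noindent\textbf{Technical Challenges.}
(A) \emph{Hiding a good design.} The hard instance must contain a well-conditioned design while almost every arm reveals nothing. Coordinate vectors on the hidden support would give an eigenvalue of only $1/k$. We amplify them by $\sqrt k$, and keep their entries bounded by subtracting a combination of uninformative arms.

(B) \emph{From one lucky pull to detection.} Low regret forces the learner to find only one coordinate of the support, somewhere among $T$ pulls. The reduction cannot recognize that coordinate or simulate its reward. We rerun the learner after deleting all arms indexed by coordinates it has tried, which forces it to uncover most of the support. We then intersect the lists obtained from independent batches of data.

\medskip\noindent\textbf{Notation.}
We write $v_I$ for $v$ with the coordinates outside $I$ set to zero, and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. For a matrix $X$, $X_i$ is its $i$th column and $X_I$ is $X$ with the columns outside $I$ set to zero. Logarithms are natural, and $\widetilde O$ hides logarithms of $d$ and $T$. We count the solution of a linear or second-order cone program as polynomial time.

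\section{Problem Formulation}

We use the model of \cite{Jain}. The learner is given a multiset $\A\subset[-1,1]^d$ of $M\ge T$ arms, and pulls $T$ of them one at a time without repetition. Arm $a$ returns $r_a=\ip{\theta}{a}+\eta_a$. The noise variables are independent, centered and $1$-sub-Gaussian, and $|\ip\theta a|\le1$ for every arm. If $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ are the sorted mean rewards and $a_1,\dots,a_T$ are the arms pulled, then
\[
\Reg=\sum_{t=1}^T\mu_{(t)}-\sum_{t=1}^T\ip{\theta}{a_t}\in[0,2T].
\]
The model without blocking is the special case in which every arm has $T$ copies. Our upper and lower bounds both apply to it. We measure the distance from sparsity by $\tail(\theta)=\min_{|S|=k}\|\theta_{S^c}\|_1$.

A \emph{design} is a probability vector $\pi$ on $\A$ with $\pi(a)\le1/T$ for all $a$. Put $\Sigma_\pi=\sum_a\pi(a)aa^\top$. The best $K$-sparse eigenvalue available in $\A$ is
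\begin{equation}\label{eq:phi}
\varphi_K^*=\max_{\pi}\ \min\bigl\{v^\top\Sigma_\pi v:\ \|v\|_2=1,\ \|v\|_0\le K\bigr\}\le1 .
\end{equation}
We allow $K>d$, in which case the sparsity constraint is void. A set of arms with invertible covariance has at least $d$ elements. Hence, for $T\le d$ and every $K$, the value $\varphi_K^*$ is at least the optimal subset eigenvalue $\lambda^*_{\min}$ of \cite{Jain}. It can be much larger. For $T$ copies each of $O(K\log d)$ random sign vectors, $\varphi_K^*=\Omega(1)$ with high probability, while $\lambda^*_{\min}=0$ whenever there are fewer than $d$ such vectors.

\section{Our Algorithm and Main Results}

\noindent\textbf{Description of the \texttt{CERT} Algorithm.}
Fix integers $1\le\ell\le k\le d$ and put
\[
\U=\{u\in\{0,\pm1\}^d:\|u\|_0\le\ell\},\qquad
\beta=\frac{\ell}{16k},\qquad L=\log\bigl(2T(2d+1)\bigr).
\]
The first step minimizes $V$ over designs $\pi$ and functions $f_u:\A\to\R$, $u\in\U$, subject to
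\begin{equation}\label{eq:program}
\sum_a\frac{f_u(a)^2}{\pi(a)}\le V,\qquad
\Bigl\|\sum_a f_u(a)\,a-u\Bigr\|_\infty\le\beta\qquad\text{for all }u\in\U .
\end{equation}
Here $f_u(a)$ must vanish where $\pi(a)$ does. This is a second-order cone program of size $\mathrm{poly}(M,d^\ell)$. Algorithm~\ref{alg} explores with the resulting design, estimates each $\ip u\theta$ up to a small bias, fits $\theta$ by a linear program, and commits.

\begin{algorithm}[h]
\caption{Explore with a certified design, then commit (\texttt{CERT})}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Arms $\A$, horizon $T$, sparsity $k$, block size $\ell$
\STATE Solve \eqref{eq:program} for $(\pi,f,V)$ and set $Q=k^2VL/\ell$. If the program is infeasible or $T<800Q$, pull any $T$ arms and stop.
\STATE Set $w_u(a)=f_u(a)/\pi(a)$ if $\pi(a)>0$ and this ratio has absolute value at most $V/\beta$. Set $w_u(a)=0$ otherwise. Let $c_u=\sum_a\pi(a)w_u(a)\,a$.
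\STATE Set $n=Q^{1/3}T^{2/3}$. Form $P$ by including each arm independently with probability $n\pi(a)$.
\STATE If $|P|>T$, pull any $T$ arms and stop. Otherwise pull the arms in $P$.
\STATE Set $\widehat m_u=n^{-1}\sum_{a\in P}w_u(a)r_a$ and $\delta=2\sqrt{3V\ell L/n}$.
\STATE Let $\widehat\theta$ minimize $\|z\|_1$ subject to $|\ip{c_u}{z}-\widehat m_u|\le\delta$ for all $u\in\U$. Take $\widehat\theta=0$ if no $z$ qualifies.
\STATE Pull the $T-|P|$ remaining arms with the largest values of $\ip{\widehat\theta}{a}$.
\end{algorithmic}
\end{algorithm}

Section~\ref{s:off} analyzes the estimator, Section~\ref{s:design} the design, and Section~\ref{s:on} the regret. Section~\ref{s:hard} gives the lower bound. Complete proofs are in Appendix~\ref{s:proofs}.

\subsection{Offline Guarantee for the Estimator}\label{s:off}

\begin{theorem}\label{th:offline}
Let $(\pi,f,V)$ be any feasible point of \eqref{eq:program}, let $Q=k^2VL/\ell$, and let $86Q\le n\le T$. Include each arm in $P$ independently with probability $n\pi(a)$, and compute $\widehat\theta$ as in Steps 2, 5 and 6. With probability at least $1-1/T$,
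\[
\|\widehat\theta-\theta\|_1\le56\sqrt{Q/n}+4\,\tail(\theta).
\]
\end{theorem}

\emph{Proof Outline:} The constraints control the $\ell_1$ mass of the error on any $\ell$ coordinates, up to a bias of $2\beta$ times its total mass. The $k$ leading coordinates split into at most $2k/\ell$ such blocks. The choice of $\beta$ lets the total bias be absorbed.

\subsection{Choosing the Design}\label{s:design}

\begin{theorem}\label{th:design}
If $\varphi_K^*\ge\varphi>0$ for some integer $K\ge257k^2/(\ell\varphi)$, then \eqref{eq:program} is feasible and its value is at most $\ell/\varphi$.
\end{theorem}

The proof uses the following form of Maurey's sampling argument. Similar transfer principles appear in \cite{RZ,Oli}.

\begin{lemma}\label{le:transfer}
Let $\Sigma\succeq0$ have diagonal entries at most $1$, and suppose $\|v\|_\Sigma^2\ge\varphi\|v\|_2^2$ for all $K$-sparse $v$. Then, for every $I\subseteq[d]$ with $|I|<K$ and every $v\in\R^d$,
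\[
\sqrt\varphi\,\|v_I\|_2\le\|v\|_\Sigma+\frac{\|v\|_1}{\sqrt{K-|I|}} .
\]
\end{lemma}

\emph{Proof Outline:} Apply the lemma with $I$ equal to the support of $u$. The convex dual of the resulting inequality asserts that $f_u$ exists.

\subsection{Online Guarantees: Regret Bound for \texttt{CERT}}\label{s:on}

\begin{theorem}\label{th:regret}
\texttt{CERT} runs in time $\mathrm{poly}(M,d^\ell)$. If $\varphi_K^*\ge\varphi>0$ for some integer $K\ge257k^2/(\ell\varphi)$, then for every $\theta$ with $\max_a|\ip\theta a|\le1$,
\[
\E[\Reg]\le114\Bigl(\frac{k^2L}{\varphi}\Bigr)^{1/3}T^{2/3}+8T\,\tail(\theta)+4 .
\]
\end{theorem}

\begin{insight}
The regret bound does not depend on $\ell$. More computation buys only a weaker assumption on the arms, from order $k^2/\varphi$ at $\ell=1$ down to order $k/\varphi$ at $\ell=k$.
\end{insight}

\begin{remark}
For $k$-sparse $\theta$, the rate matches up to logarithms the worst-case lower bound $\Omega(\varphi^{-1/3}k^{2/3}T^{2/3})$ that \cite{JZJ} proves in high dimension. In the setting of \cite{Jain} we may take $\ell=1$ and $\varphi=\lambda_{\min}^*$. This improves their factor $(\lambda^*_{\min})^{-2/3}$ to $(\lambda^*_{\min})^{-1/3}$ and needs no search over subsets. Our dependence on the tail is additive, and we do not claim the multiplicative form stated there.
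\end{remark}

\subsection{The Trade-off Cannot Be Improved}\label{s:hard}

\emph{Negatively spiked sparse PCA} is the following testing problem. We observe $m$ independent vectors in $\R^d$. Under the null hypothesis they are $N(0,I)$. Under the planted hypothesis they are $N(0,\Sigma_*)$, where
\[
\Sigma_*=I-(1-1/d)\,ss^\top
\]
and $s$ is a uniformly random vector with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. A test \emph{succeeds} if both of its error probabilities tend to zero as $d\to\infty$.

Fix $\epsilon\in(0,1)$, and put $R=\lceil2/\epsilon\rceil$ and $\varphi_0=1/(324R\log d)$. Let $\mathcal I(d,k,K,T)$ be the class of bandit instances with at most $d^3$ arms, $k$-sparse $\theta$, standard Gaussian noise and $\varphi_K^*\ge\varphi_0$.

\begin{theorem}\label{th:reduction}
There is an absolute constant $C_0$ with the following property. Let $k,K,T$ be functions of $d$ with $k\to\infty$, $k\le K\le d$ and $kT\le d^{1-\epsilon}$. Suppose that a bandit algorithm runs in time $\tau$ and has $\E[\Reg]\le T/5$ on every instance in $\mathcal I(d,k,K,T)$. Then there is a successful test for negatively spiked sparse PCA that uses $R\lceil C_0K\log d\rceil$ samples and time $O(Rk\tau)+\mathrm{poly}(d)$.
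\end{theorem}

\emph{Proof Outline:} The samples become arms that are almost orthogonal to $s$. For each coordinate we add a probe arm, whose reward is almost zero unless the coordinate lies in the support of $s$. The samples together with any constant fraction of the support probes form a well-conditioned design. A learner that is fed pure noise must therefore try a support probe. Repetition turns this into a list of length $6kT\ll d$ containing most of the support.

The hardness of this problem for $m\ll k^2$, with a spike close to $-1$, underlies the regression lower bounds of Kelner et al.\ \cite{KKMR24} and Buhai, Ding and Tiegel \cite{BDT}. We assume it in the following form.

\begin{conj}\label{conj}
There is a constant $C_1$ such that, whenever $k\le d^{1/3}$ and $k\le m\le k^2$, no test running in time $\exp\bigl(k^2/(m\log^{C_1}d)\bigr)$ succeeds.
\end{conj}

This is the prediction of the low-degree method \cite{Hop}. Appendix~\ref{s:ld} checks the low-degree calculation for exactly these parameters. For our polynomial-time conclusions it is enough to assume that no polynomial-time test succeeds.

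\begin{coro}\label{co:main}
Let $k\le d^{1/3}$, $kT\le d^{1-\epsilon}$ and $K\ge257k/\varphi_0$. The implied constants below may depend on $\epsilon$.
\begin{enumerate}
\item[(a)] On $\mathcal I(d,k,K,T)$, regret $O\bigl((kT\log d)^{2/3}\bigr)$ is achievable in time $d^{O(1)}\exp\bigl(O(k^2\log^2d/K)\bigr)$.
\item[(b)] Assume Conjecture~\ref{conj} and put $C_2=C_1+2$. If $K\le k^2/\log^{C_2+2}d$, then no algorithm running in time $\exp\bigl(k^2/(K\log^{C_2}d)\bigr)$ has regret at most $T/5$ on $\mathcal I(d,k,K,T)$ for all large $d$. In particular, no polynomial-time algorithm does.
\end{enumerate}
\end{coro}

\begin{insight}
Take $k=\lceil\log^Cd\rceil$ for a large constant $C$, and $K=\lceil k^{3/2}\rceil$. Regret $T/5$ is attainable once $T\ge\mathrm{polylog}(d)$. Under the conjecture, polynomial-time algorithms fail to attain it for every $T\le d^{1-\epsilon}/k$. For them, sparsity is of no use in almost the whole data-poor regime.
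\end{insight}

\begin{remark}
Every instance in Corollary~\ref{co:main} contains a design with the RE property. Indeed, if $|I|=k$ and $\|v_{I^c}\|_1\le3\|v_I\|_1$, then $\|v\|_1\le4\sqrt k\|v_I\|_2$. Since $K-k\ge256k/\varphi_0$, Lemma~\ref{le:transfer} gives $\|v\|_{\Sigma_\pi}\ge\frac34\sqrt{\varphi_0}\|v_I\|_2$ for the design attaining \eqref{eq:phi}. So, under the conjecture, the minimum eigenvalue in \cite{HLW,Jain} cannot be replaced by the best restricted eigenvalue in the guarantee of any efficient algorithm.
\end{remark}

\section{Limitations and Future Work}

The upper bound and the reduction are unconditional, but Corollary~\ref{co:main}(b) rests on Conjecture~\ref{conj}. We do not know how to derive it from planted clique or from a worst-case assumption. The two bounds match when $\varphi$ is at least inverse polylogarithmic, and we leave open whether the factor $1/\varphi$ in the required order is necessary for smaller $\varphi$. The algorithm takes $k$ as an input, and we report no experiments. Our lower bound also uses the learner's need to locate rare informative arms. It does not establish an exponential gap for average prediction error in passive sparse regression, the question raised in \cite{KKMR24,CMS}.

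\appendix

\section{Related Work}

\subsection{High Dimensional Sparse Bandits}
Without assumptions on the arms, regret $\widetilde O(\sqrt{kdT})$ is achievable by an inefficient algorithm \cite{APS}, but this bound is uninformative when $T\ll d$. The data-poor guarantees of \cite{HLW,HLD,Jain,SFN} use the minimum eigenvalue of a design. PopArt \cite{JZJ} is the closest algorithm to ours. It minimizes $\max_i(\Sigma_\pi^{-1})_{ii}$, which corresponds to \eqref{eq:program} with $\ell=1$, $\beta=0$ and no blocking. Allowing a bias is what makes singular designs usable.

\subsection{Verifiable Conditions and Experimental Design}
For a fixed design, the constraints in \eqref{eq:program} and the estimator in Step 6 follow Juditsky and Nemirovski \cite{JNa,JNb}, who also identified the square-root limit of their condition. Similar weights are used in the debiased Lasso \cite{JM}, and Eftekhari, Banerjee and Ritov \cite{EBR} optimize a design for debiasing one linear functional. Checking $\ell$ coordinates at a time appears in \cite{CMX}. We do not claim these ingredients as new. What we add is the comparison of the joint program with the best unknown sparse design, the resulting regret bound, and the matching hardness result.

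\subsection{Computational Lower Bounds}
Certifying restricted isometry is hard on average \cite{WBP}, with a subexponential trade-off of the same shape as ours \cite{DKWB}. Those results concern a given matrix, and do not prevent an algorithm from using it without a certificate. Zhang, Wainwright and Jordan \cite{ZWJ} prove hardness for regression algorithms that must output sparse vectors. For unrestricted outputs, \cite{KKMR24,BDT} give quadratic sample lower bounds, and we take the hard testing problem from them.

\section{Technical Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{th:offline}}

\textbf{Step 1. Bias.} Put $b=V/\beta$. Truncation can only reduce the variance, so $\sum_a\pi(a)w_u(a)^2\le V$. Moreover
\[
\sum_{a:\,|f_u(a)|>b\pi(a)}|f_u(a)|\le\frac1b\sum_a\frac{f_u(a)^2}{\pi(a)}\le\beta .
\]
Since $\|a\|_\infty\le1$, it follows that $\|c_u-u\|_\infty\le2\beta$.

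\medskip\noindent\textbf{Step 2. Concentration.} Fix $u$ and $\lambda$ with $|\lambda|\le1/b$. For an arm $a$, write $w=w_u(a)$, $\mu=\ip\theta a$ and $p=n\pi(a)\le1$. Sub-Gaussianity gives $\E e^{\lambda wr_a}\le e^x$, where $x=\lambda w\mu+\lambda^2w^2/2$. We have $|x|\le\frac32|\lambda w|\le\frac32$, and $e^x-1\le x+x^2$ on this range. Therefore
\[
\E\exp\bigl(\lambda\,\mathbf 1\{a\in P\}\,wr_a\bigr)\le1+p(e^x-1)\le\exp\bigl(p(\lambda w\mu+3\lambda^2w^2)\bigr).
\]
Multiplying over the arms, which are independent, gives
\[
\E\exp\bigl(\lambda n(\widehat m_u-\ip{c_u}\theta)\bigr)\le\exp(3\lambda^2nV).
\]
Take $\lambda=\pm\sqrt{\ell L/(3nV)}$. This is allowed because $\lambda^2b^2=256Q/(3n)\le1$. Then $3\lambda^2nV=\ell L$ and $|\lambda|n\delta=2\ell L$, so
\[
\Pr\bigl(|\widehat m_u-\ip{c_u}\theta|>\delta\bigr)\le2e^{-\ell L}.
\]
As $|\U|\le(2d+1)^\ell$, the vector $\theta$ is feasible in Step 6 with probability at least $1-2(2T)^{-\ell}\ge1-1/T$.

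\medskip\noindent\textbf{Step 3. Recovery.} Suppose $\theta$ is feasible and put $v=\widehat\theta-\theta$. For every $u\in\U$,
\[
\ip uv\le|\ip{c_u}v|+\|c_u-u\|_\infty\|v\|_1\le2\delta+2\beta\|v\|_1 .
\]
Let $S$ attain $\tail(\theta)$. Split $S$ into $\lceil k/\ell\rceil\le2k/\ell$ blocks of size at most $\ell$, and take $u$ to be the sign pattern of $v$ on each block. Summing gives
\[
\|v_S\|_1\le4k\delta/\ell+\|v\|_1/4 .
\]
From $\|\widehat\theta\|_1\le\|\theta\|_1$ we get $\|v_{S^c}\|_1\le\|v_S\|_1+2\,\tail(\theta)$. Hence
\[
\|v\|_1\le8k\delta/\ell+\|v\|_1/2+2\,\tail(\theta).
\]
Rearranging, and using $k\delta/\ell=2\sqrt{3Q/n}$ and $32\sqrt3<56$, completes the proof. \qed

\subsection{Proof of Lemma~\ref{le:transfer} and Theorem~\ref{th:design}}

Put $q=K-|I|$ and $v'=v_{I^c}$. The lemma is immediate if $v'=0$. Otherwise draw $i_1,\dots,i_q$ independently, choosing $i$ with probability $|v'_i|/\|v'\|_1$, and set
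\[
\widetilde v=v_I+\frac{\|v'\|_1}{q}\sum_{j=1}^q\mathrm{sign}(v_{i_j})\,e_{i_j}.
\]
This vector is $K$-sparse, agrees with $v$ on $I$, and has mean $v$. The summands are independent and $\|e_i\|_\Sigma\le1$, so
\[
\varphi\|v_I\|_2^2\le\varphi\,\E\|\widetilde v\|_2^2\le\E\|\widetilde v\|_\Sigma^2\le\|v\|_\Sigma^2+\|v\|_1^2/q .
\]
Taking square roots proves the lemma.

For the theorem, let $\pi$ attain \eqref{eq:phi} and fix $u\in\U$. Since $\varphi\le1$ and $\ell\le k$, we have $K-\ell\ge256k^2/(\ell\varphi)$. Apply the lemma with $I$ equal to the support of $u$. For every $v$,
\[
\ip uv\le\sqrt\ell\,\|v_I\|_2\le\sqrt{\ell/\varphi}\,\|v\|_{\Sigma_\pi}+\beta\|v\|_1 .
\]
The right side is the support function of the compact convex set
\[
\Bigl\{\sum_a\pi(a)w(a)\,a:\ \sum_a\pi(a)w(a)^2\le\ell/\varphi\Bigr\}+[-\beta,\beta]^d .
\]
Hence $u$ belongs to this set. For the corresponding $w$, the function $f_u(a)=\pi(a)w(a)$ satisfies \eqref{eq:program} with $V=\ell/\varphi$. The same $\pi$ serves every $u$. \qed

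\subsection{Proof of Theorem~\ref{th:regret}}

Both optimization problems have size $\mathrm{poly}(M,d^\ell)$, which gives the running time. By Theorem~\ref{th:design}, the program is feasible and $Q\le k^2L/\varphi$. If $T<800Q$, then $\Reg\le2T\le19Q^{1/3}T^{2/3}$ and we are done.

Otherwise $86Q\le n\le T/9$. The size of $P$ has mean $n$ and variance at most $n$, so Chebyshev's inequality gives $\Pr(|P|>T)\le1/T$. Thus, with probability at least $1-2/T$, we have $|P|\le T$ and the conclusion of Theorem~\ref{th:offline} holds.

On this event, let $O$ be a set of $T$ best arms and choose $O'\subseteq O\setminus P$ of size $T-|P|$. Comparing $P$ with $O\setminus O'$ costs at most $2|P|$. The arms pulled in Step 7 have estimated total reward at least that of $O'$. Each estimated reward is within $\|\widehat\theta-\theta\|_1$ of its mean, so this comparison costs at most $2T\|\widehat\theta-\theta\|_1$. The complementary event contributes at most $2T\cdot2/T$. Altogether,
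\[
\E[\Reg]\le2n+112\,T\sqrt{Q/n}+8T\,\tail(\theta)+4=114\,Q^{1/3}T^{2/3}+8T\,\tail(\theta)+4 .\qquad\qed
\]

\subsection{Proof of Theorem~\ref{th:reduction}}

Let $d$ be large, and put $m=\lceil C_0K\log d\rceil$ and $\rho=3\sqrt{\log d}$. Split the samples into $R$ batches of size $m$. We first consider one batch, written as a matrix $X\in\R^{m\times d}$ with rows $x_1,\dots,x_m$.

\medskip\noindent\textbf{Step 1. The arm sets.} For $i\in[d]$ define the probe
\[
b_i=\frac{\sqrt k}{\rho}\Bigl(e_i-\frac1mX^\top X_i\Bigr).
\]
For $I\subseteq[d]$, let $\A_I$ contain $T$ copies of each $x_t/\rho$, and $T$ copies of each of $b_i$ and $-b_i$ for $i\in I$. There are at most $(m+2d)T\le d^3$ arms. They can be computed from $X$ and $I$ alone.

\medskip\noindent\textbf{Step 2. A good event.} In Steps 2 to 4, assume the planted hypothesis and condition on $s$. Let $S$ be its support. Write $X=G\Sigma_*^{1/2}$, where $G$ has independent standard Gaussian entries and $\Sigma_*^{1/2}=I-(1-d^{-1/2})ss^\top$. If $C_0$ is large enough, the following hold with probability $1-o(1)$.
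\begin{enumerate}
\item[(E1)] $|X_{ti}|\le\rho$ and $|\ip{x_t}s|\le\rho/\sqrt d$ for all $t$ and $i$.
\item[(E2)] $|\ip{X_i}{X_j}/m-(\Sigma_*)_{ij}|\le k^{-1/2}$ for all $i$ and $j$.
\item[(E3)] $\frac12\|z\|_2\le\|Gz\|_2/\sqrt m\le\frac32\|z\|_2$ for all $2K$-sparse $z$.
\end{enumerate}
Item (E1) is a union bound over at most $d^3$ Gaussian variables, each failing with probability at most $2d^{-9/2}$. For (E2), Bernstein's inequality bounds the failure probability of each pair by $2e^{-cm/k}$, where $c>0$ is absolute. For (E3), the singular values of an $m\times q$ standard Gaussian matrix with $q\le m$ lie within $\sqrt q+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. Take $q=\min(2K,d)$ and $t=\sqrt m/4$, and apply a union bound over at most $d^{2K}$ sets of columns.

Assume this event from now on. For a $K$-sparse $v$, write $v=\alpha s+v^\perp$ with $v^\perp\perp s$. The vector $\Sigma_*^{1/2}v=d^{-1/2}\alpha s+v^\perp$ is $2K$-sparse, so (E3) gives
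\begin{equation}\label{eq:rip}
\tfrac12\|v^\perp\|_2\le\frac{\|Xv\|_2}{\sqrt m}\le\tfrac32\|v\|_2,
\qquad
\frac{\|Xs\|_2}{\sqrt m}\le\frac{3}{2\sqrt d}.
\end{equation}

\medskip\noindent\textbf{Step 3. Membership in the class.} Let $\theta=\rho s/2$. We claim that $(\A_I,\theta)$ belongs to $\mathcal I(d,k,K,T)$ for every $I$ such that $J=I\cap S$ has at least $k/R$ elements.

The entries of $\Sigma_*-I$ have absolute value at most $1/k$. Hence (E2) gives $\|b_i\|_\infty\le2/\rho\le1$, and (E1) gives $\|x_t/\rho\|_\infty\le1$. The mean rewards are
\[
\ip{\theta}{x_t/\rho}=\tfrac12\ip{x_t}{s},\qquad
\ip\theta{b_i}=\frac{\sqrt k}2\Bigl(s_i-\frac{\ip{X_i}{Xs}}m\Bigr).
\]
Put $\zeta=(\rho+2\sqrt k)/\sqrt d$, and call the arms $\pm b_i$ with $i\in S$ \emph{informative}. By (E1) and \eqref{eq:rip}, each informative arm has mean within $\zeta$ of $\frac12$ or $-\frac12$. Every other arm has mean within $\zeta$ of zero. Since $kT\le d^{1-\epsilon}$, we have $T\zeta^2\to0$. In particular, all means lie in $[-1,1]$.

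Let $\pi$ spread half of its mass uniformly over the copies of the $x_t/\rho$, and half uniformly over the copies of the $b_i$ with $i\in J$. Every weight is at most $1/T$, so $\pi$ is a design. For a $K$-sparse $v$, put
\[
A=\frac{\|Xv\|_2}{\sqrt m},\qquad B=\Bigl\|v_J-\frac1mX_J^\top Xv\Bigr\|_2 .
\]
Then
\[
v^\top\Sigma_\pi v=\frac1{2\rho^2}\Bigl(A^2+\frac k{|J|}B^2\Bigr)\ge\frac{A^2+B^2}{2\rho^2}.
\]
By \eqref{eq:rip}, $\|v^\perp\|_2\le2A$ and $\|X_J\|_{\mathrm{op}}\le\frac32\sqrt m$. The second bound gives $\|v_J\|_2\le B+\frac32A$. Since $\alpha s_J=v_J-(v^\perp)_J$ and $\|s_J\|_2\ge R^{-1/2}$, we obtain $|\alpha|\le\sqrt R\,(B+\frac72A)$. Therefore
\[
\|v\|_2^2=\alpha^2+\|v^\perp\|_2^2\le\Bigl(\frac{53}{4}R+4\Bigr)(A^2+B^2)\le18R\,(A^2+B^2).
\]
Thus $\varphi_K^*\ge1/(36R\rho^2)=\varphi_0$, proving the claim. The argument is deterministic and covers all such $I$ at once, so $I$ may depend on $X$.

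\medskip\noindent\textbf{Step 4. A silent run finds an informative arm.} A \emph{silent run} on $\A_I$ executes the bandit algorithm with fresh randomness and answers every pull with independent $N(0,1)$ noise. The run is stopped if it makes an illegal move or exceeds time $\tau$. It requires no knowledge of $s$.

Suppose $|I\cap S|\ge k/R$. In the true instance, some arm with $T$ copies has mean at least $\frac12-\zeta$. If no informative arm is pulled, the regret is at least $T(\frac12-2\zeta)\ge2T/5$. Regret is nonnegative and has expectation at most $T/5$. Hence an informative arm is pulled with probability at least $\frac12$.

Now change the means of the informative arms to zero. This does not affect the probability that one of them is pulled, because the two interactions agree until the first such pull. Next change all remaining means to zero, which gives the silent run. By the chain rule, the relative entropy between these last two interactions is at most $T\zeta^2/2=o(1)$. By Pinsker's inequality, the silent run pulls an informative arm with probability at least $\frac12-o(1)\ge\frac13$.

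\medskip\noindent\textbf{Step 5. The test.} For each batch independently, do the following.
\begin{enumerate}
\item Permute the columns uniformly at random and set $I=[d]$.
\item Repeat $6k$ times: perform a silent run on $\A_I$, and delete from $I$ every index $i$ for which $b_i$ or $-b_i$ was pulled.
\item Undo the permutation and record the set of deleted indices.
\end{enumerate}
This gives lists $\mathcal L_1,\dots,\mathcal L_R$, each of size at most $6kT$. Declare the planted hypothesis if and only if the lists have a common element. The running time is $O(Rk\tau)+\mathrm{poly}(d)$.

Under the null hypothesis, each permuted batch is independent of its permutation. The lists are therefore independent, and each is uniformly distributed given its size. The probability of a common element is at most
\[
d\,(6kT/d)^R\le6^Rd^{1-\epsilon R}\le6^R/d=o(1).
\]

Under the planted hypothesis, Steps 2 to 4 apply to each permuted batch, and all $R$ good events hold with probability $1-o(1)$. While $|I\cap S|\ge k/R$, each run deletes a new element of $S$ with conditional probability at least $\frac13$. At most $k$ runs can do so. The probability that $|I\cap S|\ge k/R$ still holds after $6k$ runs is thus at most
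\[
\Pr\bigl(\mathrm{Bin}(6k,\tfrac13)\le k\bigr)\le e^{-k/4}=o(1).
\]
So, with probability $1-o(1)$, each list misses fewer than $k/R$ elements of $S$. Together the lists miss fewer than $k$, and some element of $S$ lies in all of them. \qed

\subsection{Proof of Corollary~\ref{co:main}}

For (a), apply Theorem~\ref{th:regret} with $\varphi=\varphi_0$ and $\ell=\lceil257k^2/(K\varphi_0)\rceil$. The hypothesis on $K$ gives $\ell\le k$. Since $T\le d$, we have $L/\varphi_0=O(\log^2d)$. The running time is $d^{O(\ell)}$, where $\ell=O(1+k^2\log d/K)$.

For (b), put $x=k^2/(K\log^{C_2}d)\ge\log^2d$, and suppose that such an algorithm runs in time $e^x$. The inequalities $k\le K\le k^2/\log^{C_2+2}d$ imply $k\to\infty$ and $K\le d$. Theorem~\ref{th:reduction} then gives a successful test with $m'=\Theta(K\log d)$ samples and running time at most $e^{2x}$. For large $d$ we have $k\le m'\le k^2$ and
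\[
\frac{k^2}{m'\log^{C_1}d}=\Theta(x\log d)>2x .
\]
This contradicts Conjecture~\ref{conj}. \qed

\subsection{Low-Degree Evidence for Conjecture~\ref{conj}}\label{s:ld}

The following calculation is of the same kind as those in \cite{KKMR24,BDT}. It is evidence for the conjecture and is not used in any proof above. Let $\Lambda^{\le D}$ be the projection of the likelihood ratio onto polynomials of degree at most $D$, in $L^2$ of the null distribution.

\begin{prop}
If $k^2=o(d)$ and $(m+D)D\le k^2$, then $\|\Lambda^{\le D}\|=1+o(1)$.
\end{prop}

\begin{proof}
For independent copies $s,s'$ of the spike, the spiked Wishart formula of \cite{BKW} states that
\[
\|\Lambda^{\le D}\|^2=\E\sum_{0\le j\le D/2}\binom{m/2+j-1}{j}\bigl((1-1/d)\ip s{s'}\bigr)^{2j}.
\]
Let $h$ be the size of the intersection of the two supports, and put $\kappa=(m+D)/(2k^2)$. Then $|\ip s{s'}|\le h/k$ and $\kappa D\le\frac12$. The sum is at most $\sum_{j\le D/2}(\kappa h^2)^j/j!$. For $h\le D$ this is at most $e^{\kappa h^2}\le e^{h/2}$. For $h>D$ it is at most $(h/D)^De^{\kappa D^2}\le e^{2h}$. Since $\Pr(h\ge t)\le(k^2/d)^t$, we conclude that
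\[
1\le\|\Lambda^{\le D}\|^2\le1+\sum_{t\ge1}(e^2k^2/d)^t=1+o(1).\qedhere
\]
\end{proof}

\end{document}
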